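\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Iso}{Iso}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}

\title{The automorphism group and the isomorphism problem\\ for norm cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the automorphism group of the cone $\{(t,x)\mid t\geq\norm{x}\}$ of an arbitrary real Banach space $X$ falls under one of three cases. Either it consists of the positive multiples of the isometries of $X$; or $X$ has a Hilbert space as an $\ell_2$-summand, and the group is enlarged by exactly the Lorentz group of the largest such summand; or the main axis has an infinite discrete orbit. In the first two cases the cone determines the norm. The third case is impossible for twice differentiable norms, semialgebraic norms, $L_p$-spaces and complex spaces. However, it does occur, already for $C^{1,1}$ norms in the plane. In fact, for each $n\geq2$ there is a single cone in $\R^{n+1}$ that is isomorphic to the cones of a dense set of $n$-dimensional norms. The classification rests on a dimension-free gap lemma for projective centers, whose optimal constant we find.
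\end{abstract}

\section{Introduction}
This paper deals with two questions on the \emph{norm cones}
\[
\K(X)=\{(t,x)\in\R\times X\mid t\geq\norm{x}\},
\]
where $X$ is a real Banach space of finite or infinite dimension. Which linear maps preserve $\K(X)$? Does $\K(X)$ determine $X$? Every norm cone has the automorphisms
\begin{equation}\label{eq:trivial}
\lambda\begin{pmatrix}1&0\\0&U\end{pmatrix},\qquad \lambda>0,\quad U\text{ a linear isometry of $X$ onto itself}.
\end{equation}
If $X=H\oplus_2Z$ with $H$ a Hilbert space, the Lorentz transformations of $\R\times H$ give further ones. Our first result, Theorem~\ref{thm:main}, makes no assumption on the norm and says that exactly one of the following holds.
\begin{enumerate}[(A)]
\item Every automorphism has the form \eqref{eq:trivial}.
\item $X$ has a nonzero Hilbert summand, and the automorphism group is generated by the maps \eqref{eq:trivial} and the Lorentz group of the largest such summand.
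\item The main axis of the cone has an infinite discrete orbit. We then call $X$ \emph{exceptional}.
\end{enumerate}
In cases (A) and (B), the cone determines $X$ up to isometry. We show that case (C) is ruled out by a weak second order condition on the norm, and also by the presence of continuous symmetries. This gives the automorphism group for all semialgebraic norms, all unitarily invariant matrix norms, all $L_p$-spaces and all complex Banach spaces.

The second result, Theorem~\ref{thm:flex}, shows that in case (C) the cone can lose almost all information on the norm. Any countable family of equivalent norms can be perturbed, by arbitrarily small amounts, so that all of their cones become isomorphic. We also show that our conditions for excluding (C) are sharp. We do not attempt to list the discrete groups that occur in that case.

Our starting point is the work of Ito and Louren\c{c}o \cite{IL19} on $X=\ell_p^n$, $n\geq2$. They proved that (A) holds for $p\neq2$, that distinct $p$-cones are not isomorphic apart from one exception in $\R^3$, and that no inner product makes a $p$-cone self-dual when $p\ne2$. The automorphisms for $p\in\{1,\infty\}$ had been found by Gowda and Trott \cite{GT14}, and those for $p=2$ by Loewy and Schneider \cite{LS75}. The proof in \cite{IL19} tracks the points at which the $p$-norm is not $C^2$, so it is tied to that particular norm. Later computations, such as the one for generalized power cones in \cite{LLLP24}, also treat one family of cones at a time.

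There is a second motivation. Two norm cones are isomorphic exactly when the unit balls are projectively equivalent. For general convex bodies this is weaker than affine equivalence \cite[Section 9.3]{LS26}, and we are asking whether central symmetry removes the difference. The complex counterpart has a positive answer: by a theorem of Kaup and Upmeier \cite{KU76}, Banach spaces with biholomorphically equivalent unit balls are isometric. Our results show that the real statement is false, and that it fails only for exceptional spaces.

Several ideas below have a history. Projective centers of plane convex curves, and the groups they generate, were studied by Kelly and Straus \cite{KS60}. Non-homogeneous cones with large discrete groups go back to Kac and Vinberg \cite{KV67}. Rescaling a convex body at a boundary point is an idea of Benz\'ecri \cite{B60}, who also constructed bodies with dense projective orbit. Soci\'e-M\'ethou \cite{SM02} showed that a body with $C^2$ boundary, positive curvature and noncompact projective group is an ellipsoid. Margulis lemmas for convex cones, with constants depending on the dimension, are in \cite{CLT15,CM13}. That every Banach space has a largest Hilbert summand is known \cite{AG06}, and is reproved along the way.

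Let us outline the method. An isomorphism $\K(Y)\to\K(X)$ carries the symmetry $(t,y)\mapsto(t,-y)$ to an involution of $\K(X)$, whose fixed ray we call a \emph{center}. Both questions amount to finding all centers. The product of two such involutions is a Lorentz boost. The key step concerns three nearby centers. Applying the Perron--Frobenius theorem to the product of their involutions and to its inverse, we find that they preserve a Lorentzian form on their span. Hyperbolic plane geometry then produces a whole disc of centers. All of this happens in a three-dimensional subspace, so neither the dimension nor the smoothness of $X$ plays a role.

Section~\ref{sec:prel} fixes notation and introduces centers. Section~\ref{sec:centers} studies cones with more than one center. The main results are proved in Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:prel}
Banach spaces are real, and are nonzero except when they appear as summands. We write $\Iso(X)$ for the group of surjective linear isometries of $X$. An \emph{isomorphism} of cones is a bounded linear bijection of the ambient spaces that maps one cone onto the other, and $\Aut(\K)$ is the group of isomorphisms of $\K$ with itself. In this section and the next, $\K\subseteq V$ is a cone isomorphic to some $\K(X)$. The \emph{main axis} of $\K(X)$ is the ray through $(1,0)$.

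\emph{Hilbert's metric} on the rays of $\inte\K$ is
\[
d(v,v')=\tfrac12\log\big(\inf\{t\mid tv'-v\in\K\}\cdot\inf\{t\mid tv-v'\in\K\}\big).
\]
We use the following standard facts \cite{LN14}. The metric $d$ does not change when $\K$ is intersected with a subspace that meets its interior. It is not increased by a linear map that sends the interior of one cone into the interior of another. On the points $(1,x)$ with $\norm{x}<1$ it induces the norm topology. If $\norm{u}=1$, the point $(\cosh\ell,u\sinh\ell)$ is at distance $|\ell|$ from the main axis. For $\K(\ell_2^2)$, we obtain the Klein model of the hyperbolic plane.

We will twice need the following remark.
\begin{equation}\label{eq:shear}
\text{If } v\mapsto v+\beta(v)n \text{ is in }\Aut(\K),\text{ with } n\neq0 \text{ and }\beta(n)=0,\text{ then }\beta=0.
\end{equation}
Indeed, for $v\in\K$ we have $v+k\beta(v)n\in\K$ for all $k\in\mathbb Z$, and $\K$ contains no line.

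\subsection{Centers}
\begin{definition}
A point $c\in\inte\K$ is a \emph{center} of $\K$ if there is $\alpha_c\in V^*$ with $\alpha_c(c)=1$ such that the involution
\[
J_cv=2\alpha_c(v)c-v
\]
belongs to $\Aut(\K)$. Centers on the same ray are identified.
\end{definition}
The main axis is a center of $\K(X)$, and isomorphisms map centers to centers. Note that $J_c$ preserves every subspace containing $c$.

\begin{proposition}\label{prop:center}
Let $c$ be a center of $\K$.
\begin{enumerate}[$(i)$]
\item The functional $\alpha_c$ is unique, and it is positive on $\K\setminus\{0\}$.
\item The set $\{x\in\ker\alpha_c\mid c+x\in\K\}$ is the unit ball of a Banach space $X_c=\ker\alpha_c$, and $(t,x)\mapsto tc+x$ is an isomorphism $\K(X_c)\to\K$.
\item $\K(Y)$ is isomorphic to $\K$ if and only if $Y$ is isometric to $X_{c'}$ for some center $c'$. The automorphisms of $\K(X)$ that preserve the main axis are the maps \eqref{eq:trivial}.
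\item The set of centers is closed in $\inte\K$.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ For $v\in\K$ we have $2\alpha_c(v)c=v+J_cv\in\K$. Hence $\alpha_c(v)\geq0$, and equality forces $v\in\K\cap-\K=\{0\}$. If $\alpha'$ and $J'$ are a second choice, then $J'J_cv=v+2(\alpha_c-\alpha')(v)c$, so $\alpha'=\alpha_c$ by \eqref{eq:shear}.

$(ii)$ The set is closed, convex, symmetric, and a neighborhood of $0$ in $\ker\alpha_c$. It lies in $(c-\K)\cap(\K-c)$, which is bounded. By $(i)$, its translate by $c$ generates $\K$.

$(iii)$ If $T:\K(Y)\to\K$ is an isomorphism, then $c'=T(1,0)$ is a center, and $J_{c'}=TJ_{(1,0)}T^{-1}$ by uniqueness. Thus $T$ maps $Y$ isometrically onto $X_{c'}$. Together with $(ii)$, this gives both assertions.

$(iv)$ Let $c_k\to c'\in\inte\K$ be centers. Balls of a fixed radius around the $c_k$ lie in $\K$, so the functionals $\alpha_{c_k}$ are bounded. A weak$^*$ cluster point $\alpha$ satisfies $\alpha(c')=1$ and $2\alpha(v)c'-v\in\K$ for all $v\in\K$.
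\end{proof}

\subsection{Hilbert summands}\label{sec:hilb}
A closed subspace $H\subseteq X$ is a \emph{Hilbert summand} if it is a Hilbert space and $X=H\oplus_2Z$ for some $Z$. The latter means that $X=H\oplus Z$ and $\norm{h+z}^2=\norm{h}^2+\norm{z}^2$. Let $[(t,h),(t',h')]=tt'-\ip{h}{h'}$ on $\R\times H$. Then
\[
\K(X)=\{(v,z)\mid v\in\K(H),\ z\in Z,\ [v,v]\geq\norm{z}^2\}.
\]
The \emph{Lorentz group} $O^+(1,H)$ consists of the automorphisms of $\K(H)$ that preserve $[\cdot,\cdot]$. It is transitive on the rays of $\inte\K(H)$, and $O^+(1,H)\times\Iso(Z)$ acts on $\K(X)$. Every $c\in\inte\K(H)$ is a center of $\K(X)$, with
\begin{equation}\label{eq:alphaH}
\alpha_c(v,z)=[v,c]/[c,c].
\end{equation}

\section{Cones with more than one center}\label{sec:centers}
We call a two-dimensional subspace of $V$ \emph{full} if it meets $\inte\K$ and all of its points in $\inte\K$ are centers.

\subsection{Two centers}
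A unit vector $u\in X$ is a \emph{quadratic point} if there are a closed hyperplane $W_u\subseteq X$ and constants $m,M>0$ such that
\begin{equation}\label{eq:quad}
m\norm{w}^2\leq\norm{u+w}^2-1\leq M\norm{w}^2\qquad\text{for all }w\in W_u.
\end{equation}
The lower bound shows that $X=\R u\oplus W_u$, and that the functional $f_u$ with kernel $W_u$ and $f_u(u)=1$ has norm one. The upper bound shows that every norming functional of $u$ vanishes on $W_u$. So $f_u$ is the only norming functional of $u$, and $W_u$ is determined by $u$.

Given a decomposition $X=\R u\oplus W$, we describe the point $(t,\sigma u+w)$ by the coordinates $(a,b,w)$, where $a=t+\sigma$ and $b=t-\sigma$. We put
\[
D_s(a,b,w)=(e^sa,e^{-s}b,w).
\]
By Proposition~\ref{prop:center}\,$(ii)$, the next lemma applies to any two distinct centers of $\K$.

\begin{lemma}\label{lem:two}
Let $c=(1,0)$, and suppose that $c'=(\cosh\ell,u\sinh\ell)$ is a center of $\K(X)$, where $\norm{u}=1$ and $\ell>0$.
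\begin{enumerate}[$(i)$]
\item The vector $u$ is a quadratic point, $W_u=\ker\alpha_c\cap\ker\alpha_{c'}$, and $J_{c'}J_c=D_{2\ell}$. Moreover, $\alpha_c(c')\,\alpha_{c'}(c)=\cosh^2\ell$.
\item If $\spn(c,c')$ is full, then $D_s\in\Aut(\K(X))$ for all $s\in\R$, and $X=\R u\oplus_2W_u$.
\item If $Q(w)=\lim_{\varepsilon\downarrow0}\varepsilon^{-2}(\norm{u+\varepsilon w}^2-1)$ exists for every $w\in W_u$, then $X=\R u\oplus_2W_u$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ The plane $\spn(c,c')$ meets the cone in the quadrant generated by $e_\pm=\frac12(1,\pm u)$, and $c'=e^\ell e_++e^{-\ell}e_-$. On this plane $J_{c'}$ has a negative eigenvalue, so it exchanges the two edges of the quadrant. As it fixes $c'$, it exchanges $e^\ell e_+$ and $e^{-\ell}e_-$. Hence $\alpha_{c'}(e_\pm)=\frac12e^{\mp\ell}$, and $\alpha_{c'}(c)=\alpha_c(c')=\cosh\ell$. Let $W=\ker\alpha_c\cap\ker\alpha_{c'}$. Since $\alpha_{c'}(0,u)\neq0$, we have $X=\R u\oplus W$, and
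\[
J_c(a,b,w)=(b,a,-w),\qquad J_{c'}(a,b,w)=(e^{2\ell}b,e^{-2\ell}a,-w),\qquad J_{c'}J_c=D_{2\ell}.
\]

Let $(a,b,w)$ be a boundary point of $\K(X)$, that is, $t=\norm{\sigma u+w}$. Its images $(a_k,b_k,w)$ under $D_{2k\ell}$, $k\in\mathbb Z$, are boundary points too. From $a_k+b_k\geq0$ for all $k$ we get $a,b\geq0$, that is, $|\sigma|\leq t$. The triangle inequality gives $t-|\sigma|\leq\norm{w}\leq t+|\sigma|$. Applied to every image, this yields
\[
\min(a_k,b_k)\leq\norm{w}\leq a_k+b_k\qquad(k\in\mathbb Z).
\]
If $ab=0$, it follows that $w=0$. Otherwise, choose $k$ such that $(a_k,b_k)=\sqrt{ab}\,(e^r,e^{-r})$ with $|r|\leq\ell$. In both cases,
\begin{equation}\label{eq:sandwich}
e^{-\ell}\sqrt{ab}\leq\norm{w}\leq2\cosh\ell\,\sqrt{ab}.
\end{equation}
For $\sigma=1$ we have $ab=\norm{u+w}^2-1$, so \eqref{eq:quad} holds with $W_u=W$.

$(ii)$ Item $(i)$ now applies to every $\ell>0$, always with the same hyperplane $W_u$. So every $D_s$ is an automorphism. A boundary point $(a,b,w)$ with $w\neq0$ can then be moved to the boundary point $(\sqrt{ab},\sqrt{ab},w)$. Hence $\norm{w}^2=ab=\norm{\sigma u+w}^2-\sigma^2$.

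$(iii)$ Take a boundary point with $w\neq0$, so that $ab>0$ by \eqref{eq:sandwich}. Then $\sigma_k=(a_k-b_k)/2\to\infty$ as $k\to\infty$, and
\[
ab=a_kb_k=\sigma_k^2\big(\norm{u+w/\sigma_k}^2-1\big)\longrightarrow Q(w).
\]
Thus $\norm{\sigma u+w}^2=\sigma^2+Q(w)$ for all $\sigma$. Setting $\sigma=0$ gives $Q(w)=\norm{w}^2$.
\end{proof}

\subsection{A lemma on three centers}
Define $\delta_0=0.4919\ldots$ by
\[
\cosh\delta_0=\tfrac12+\cos\tfrac{2\pi}7.
\]
We use two published results. The first is the Perron--Frobenius theorem: if a linear map preserves a closed pointed convex cone with nonempty interior in $\R^n$, then its spectral radius is an eigenvalue \cite[Chapter 1]{BP94}. The second is \cite[Theorem 11.6.8]{Be83}: if two translations of the hyperbolic plane, of lengths $T_1$ and $T_2$, have distinct axes that cross at an angle $\theta$, and they generate a discrete group, then
\begin{equation}\label{eq:beardon}
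\sinh(T_1/2)\sinh(T_2/2)\sin\theta\geq\cos\tfrac{3\pi}7.
\end{equation}

\begin{lemma}\label{lem:three}
Let $c_1,c_2,c_3$ be linearly independent centers of $\K$ whose pairwise distances are less than $\delta_0$. Then every point of $\spn(c_1,c_2,c_3)\cap\inte\K$ is a center of $\K$.
\end{lemma}
\begin{proof}
Let $V_3=\spn(c_1,c_2,c_3)$ and $\K_3=\K\cap V_3$. Let $J_i$ and $\alpha_i$ be the restrictions of $J_{c_i}$ and $\alpha_{c_i}$ to $V_3$. Each $J_i$ preserves $\K_3$ and has determinant $1$. Put $a_{ij}=\alpha_i(c_j)>0$, $d_{ij}=d(c_i,c_j)$ and $C_{ij}=\cosh d_{ij}$. By Lemma~\ref{lem:two}, $a_{ij}a_{ji}=C_{ij}^2$.

\medskip\noindent\fbox{I} \emph{The $J_i$ preserve a symmetric bilinear form.} Let
\[
\tau=a_{12}a_{23}a_{31},\qquad\tau'=a_{21}a_{32}a_{13},\qquad\Pi=C_{12}C_{13}C_{23},\qquad\Sigma=C_{12}^2+C_{13}^2+C_{23}^2,
\]
so that $\tau\tau'=\Pi^2$. Expanding the products $g=J_1J_2J_3$ and $g^{-1}=J_3J_2J_1$ gives
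\begin{equation}\label{eq:trace}
\tr g=8\tau-4\Sigma+3,\qquad\tr g^{-1}=8\tau'-4\Sigma+3.
\end{equation}
Since every $C_{ij}$ is less than $3/2$, we have $\Sigma\geq3\Pi^{2/3}>2\Pi\geq2\min(\tau,\tau')$. So one of the two traces is less than $3$.

By the Perron--Frobenius theorem for $g$ and for $g^{-1}$, the largest and the smallest modulus of an eigenvalue of $g$ are themselves eigenvalues. Suppose that they differ. Since $\det g=1$, all three eigenvalues are then positive, and both traces are at least $3$ by the inequality of arithmetic and geometric means. This is a contradiction. Hence the eigenvalues of $g$ are $1,e^{i\varphi},e^{-i\varphi}$ for some real $\varphi$, and
\begin{equation}\label{eq:equal}
\tr g=\tr g^{-1}\geq-1.
\end{equation}
In particular, $\tau=\tau'=\Pi$. Rescale $c_2$ and $c_3$ so that $a_{12}=a_{21}$ and $a_{13}=a_{31}$. Then $a_{23}=a_{32}$ as well. Define a symmetric bilinear form $B$ on $V_3$ by $B(c_i,c_j)=C_{ij}$. We have $\alpha_i=B(\cdot,c_i)$, so each $J_i$ preserves $B$.

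\medskip\noindent\fbox{II} \emph{The form is Lorentzian.} On $P=\spn(c_1,c_2)$, the form $B$ has signature $(1,1)$. Its Gram determinant on $V_3$ is $\Delta=1+2\Pi-\Sigma$. By \eqref{eq:trace} we have $\tr g=4\Delta-1$, so $\Delta\geq0$ by \eqref{eq:equal}.

Suppose that $\Delta=0$. The kernel of $B$ is then a line $\R n$, and $gn=-n$. On the plane $V_3/\R n$, the map $g$ preserves a nondegenerate form and has determinant $-1$, so it is an involution there. Thus $g^2$ has the form considered in \eqref{eq:shear}, and $g^2=I$. This can be rewritten as $J_3(J_1J_2)J_3=J_2J_1$. By Lemma~\ref{lem:two}, both $J_1J_2-I$ and $J_2J_1-I$ have range $P$. Hence $J_3P=P$, and $2a_{31}c_3=c_1+J_3c_1\in P$, contrary to linear independence. Therefore $\Delta>0$, and $B$ has one positive and two negative squares.

\medskip\noindent\fbox{III} \emph{The $J_i$ generate a dense subgroup of the Lorentz group.} The points $c_i$ lie on one sheet of the hyperboloid $B(v,v)=1$. This sheet is a hyperbolic plane in which they have distances $d_{ij}$, and $J_i$ is the half-turn about $c_i$. So $J_1J_2$ and $J_1J_3$ are translations of lengths $2d_{12}$ and $2d_{13}$, whose axes cross at $c_1$ at some angle $\theta$. By the law of cosines, $\Delta=(\sinh d_{12}\sinh d_{13}\sin\theta)^2$.

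Let $x,y,z$ be the three numbers $C_{ij}-1$. They are less than $x_0=\cos\frac{2\pi}7-\frac12$. Using the triple angle formula in the last line, we get
\begin{align*}
\Delta&=2(xy+yz+zx)-(x^2+y^2+z^2)+2xyz\leq xy+yz+zx+2xyz\\
&<3x_0^2+2x_0^3=\tfrac12\big(1+\cos\tfrac{6\pi}7\big)=\cos^2\tfrac{3\pi}7.
\end{align*}
By \eqref{eq:beardon}, the group $\Gamma$ generated by the $J_i$ is not discrete.

The group $\Gamma$ is irreducible on $V_3$. Indeed, a nonzero invariant subspace contains a vector $v$ with some $\alpha_i(v)\neq0$. It therefore contains $c_i$, and then every $c_j$. The adjoint representation of the connected Lorentz group $SO^+(B)$ is equivalent to its action on $V_3$. The Lie algebra of $\overline\Gamma$ is a nonzero $\Gamma$-invariant subspace of it, so $\overline\Gamma=SO^+(B)$.

Consequently, $\K_3$ is invariant under $SO^+(B)$, and it contains the Lorentz cone of $B$ around $c_1$. It cannot be larger, because it is pointed and every $v$ with $B(v,v)<0$ is sent to $-v$ by a half-turn. Finally, the rays through $\Gamma c_1$ are centers of $\K$ and are dense in $\K_3$. We conclude by Proposition~\ref{prop:center}\,$(iv)$.
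\end{proof}

\subsection{Accumulation of centers}
\begin{proposition}\label{prop:acc}
If the set of centers of $\K$ is not discrete, then any two distinct centers span a full plane.
\end{proposition}
\begin{proof}
First we find one full plane. Let $c_k\to c$ be centers with $0<d(c,c_k)<\delta_0/2$. If $c,c_j,c_k$ are linearly independent for some $j,k$, then Lemma~\ref{lem:three} applies. Otherwise, all the $c_k$ lie in one plane through $c$. The interior rays of this plane form an isometric copy of $\R$, on which $J_{c_k}J_c$ is a translation of length $2d(c,c_k)\to0$. The centers in the plane are thus dense, and the plane is full by Proposition~\ref{prop:center}\,$(iv)$.

Next, let $P$ be any full plane and let $c'\notin P$ be a center. We claim that all points of $(P+\R c')\cap\inte\K$ are centers. Apply Lemma~\ref{lem:two}\,$(ii)$ to two centers in $P$, and write $c'=(a,b,w)$. Here $a,b>0$ and $w\neq0$. For $s>0$, the centers $D_{-s}c'$, $c'$ and $D_sc'$ form a basis of $P+\R c'$. For small $s$ they satisfy the hypothesis of Lemma~\ref{lem:three}, and the claim follows.

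By the claim, every center lies in some full plane. Applying the claim once more, to that plane and a second center, proves the proposition.
\end{proof}

\section{Main results}\label{sec:main}
\begin{theorem}\label{thm:main}
For every Banach space $X$, exactly one of the following holds.
\begin{enumerate}[\upshape(A)]
\item The main axis is the only center of $\K(X)$, and $\Aut(\K(X))=\R_{++}\times\Iso(X)$ consists of the maps \eqref{eq:trivial}.
\item $X$ has a nonzero Hilbert summand. It then has a largest one, $X=H\oplus_2Z$. The centers are the rays of $\inte\K(H)$, and
\[
\Aut(\K(X))=\R_{++}\times O^+(1,H)\times\Iso(Z).
\]
\item The centers form a discrete set, and the orbit of the main axis is infinite. Any three centers at pairwise distances less than $\delta_0$ are linearly dependent. For each center $(1,x)$ with $x\neq0$, the vector $u=x/\norm{x}$ is a quadratic point, and $\varepsilon^{-2}(\norm{u+\varepsilon w}-1)$ has no limit as $\varepsilon\downarrow0$ for some $w\in W_u$.
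\end{enumerate}
In cases {\upshape(A)} and {\upshape(B)}, $\K(Y)$ is isomorphic to $\K(X)$ if and only if $Y$ is isometric to $X$. In case {\upshape(C)}, if $X$ is separable, such spaces $Y$ form at most countably many isometry classes.
\end{theorem}
\begin{proof}
By Section~\ref{sec:hilb}, a nonzero Hilbert summand makes the set of centers non-discrete. So the three cases exclude each other.

\medskip\noindent\fbox{I} Suppose that the set of centers is not discrete. Let
\[
H=\{x\in X\mid(1,\varepsilon x)\text{ is a center for some }\varepsilon>0\}.
\]
By Proposition~\ref{prop:acc}, $H$ is a nonzero linear subspace, and the centers are the points $(t,h)$ with $h\in H$ and $t>\norm{h}$. By Proposition~\ref{prop:center}\,$(iv)$, $H$ is closed. For each unit vector $u\in H$, Lemma~\ref{lem:two}\,$(ii)$ gives
\begin{equation}\label{eq:split}
\norm{x}^2=f_u(x)^2+\norm{x-f_u(x)u}^2\qquad(x\in X).
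\end{equation}
In particular, every two-dimensional subspace of $H$ is Euclidean. So $H$ is a Hilbert space, and the norming functional $f_u$ restricts to $\ip{\cdot}{u}$ on $H$.

Let $(u_i)$ be an orthonormal basis of $H$. Repeated use of \eqref{eq:split} shows that, for every finite set $F$ of indices,
\[
\norm{x}^2=\sum_{i\in F}f_{u_i}(x)^2+\Big\lVert x-\sum_{i\in F}f_{u_i}(x)u_i\Big\rVert^2.
\]
Hence $\pi x=\sum_if_{u_i}(x)u_i$ converges and defines a projection onto $H$, with $\norm{x}^2=\norm{\pi x}^2+\norm{x-\pi x}^2$. Thus $X=H\oplus_2Z$ for $Z=\ker\pi$. Every Hilbert summand gives rise to centers, so it lies in $H$.

\medskip\noindent\fbox{II} We continue under the same assumption. The centers span $\R\times H$. By \eqref{eq:alphaH}, $Z$ is the intersection of the kernels of all the $\alpha_c$. So every automorphism $T$ preserves both subspaces. The image of the main axis under $T$ is a ray of $\inte\K(H)$. After composing $T$ with an element of $\R_{++}\times O^+(1,H)$, we may therefore assume that it fixes $(1,0)$. By Proposition~\ref{prop:center}\,$(iii)$, it is then given by an isometry of $X$, which preserves $H$ and $Z$. This proves (B).

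\medskip\noindent\fbox{III} Now suppose that the set of centers is discrete, so that $X$ has no nonzero Hilbert summand. If there is only one center, every automorphism preserves it, and (A) follows from Proposition~\ref{prop:center}\,$(iii)$. If there is a second one, the powers of the automorphism $D_{2\ell}$ in Lemma~\ref{lem:two} move the main axis to infinitely many rays. The other assertions in (C) follow from Lemma~\ref{lem:three} and from Lemma~\ref{lem:two}\,$(i)$ and $(iii)$.

\medskip
In cases (A) and (B) the centers form one orbit, so every $X_c$ is isometric to $X$. In case (C), a discrete subset of a separable metric space is countable. The last two assertions thus follow from Proposition~\ref{prop:center}\,$(iii)$.
\end{proof}

Recall that $X$ is called exceptional in case (C). This case is easy to exclude in practice.

\begin{corollary}\label{cor:crit}
Each of the following conditions implies that $X$ is not exceptional.
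\begin{enumerate}[$(i)$]
\item For all $u,w\in X$ with $\norm{u}=1$, the limit of $\varepsilon^{-2}(\norm{u+\varepsilon w}-1)$ as $\varepsilon\downarrow0$ exists in $[-\infty,\infty]$.
\item No nonzero vector is isolated in its orbit under $\Iso(X)$.
\item $X$ has no quadratic point. In this situation {\upshape(A)} holds.
\end{enumerate}
\end{corollary}
\begin{proof}
Items $(i)$ and $(iii)$ are immediate, once we note that every unit vector of a Hilbert summand is a quadratic point. For $(ii)$, if $(1,x)$ is a center, then so is $(1,Ux)$ for every $U\in\Iso(X)$. In case (C) the centers are isolated.
\end{proof}

Condition $(i)$ holds if the norm is twice differentiable away from the origin. By the monotonicity theorem \cite{vdD98}, it also holds for every norm on $\R^n$ that is definable in an o-minimal structure. This covers the semialgebraic norms and, by \cite{W96}, all norms built from algebraic operations, maxima, real powers, $\exp$ and $\log$. Condition $(ii)$ needs no regularity at all. It holds for every complex Banach space regarded as a real one, because of the isometries $x\mapsto e^{i\theta}x$.

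\begin{corollary}\label{cor:classical}
Let $X$ be one of the following spaces, and assume that it is not a Hilbert space.
\begin{enumerate}[$(i)$]
\item $\R^n$ with a definable norm that is invariant under permutations and sign changes of the coordinates.
\item A space of real or complex $m\times n$ matrices with any unitarily invariant norm.
\item $L_p(\mu)$ with $1\leq p\leq\infty$, or $C(\Omega)$ with $\Omega$ a compact Hausdorff space.
\end{enumerate}
Then every automorphism of $\K(X)$ has the form \eqref{eq:trivial}, and $\K(X)$ determines $X$ up to isometry.
\end{corollary}
\begin{proof}
In cases $(i)$ and $(ii)$, the space is not exceptional by Corollary~\ref{cor:crit}\,$(i)$ and $(ii)$, respectively. For real matrices, use the action of $SO(m)$ or $SO(n)$, whichever is nontrivial. In both cases $\Iso(X)$ acts irreducibly. It preserves the largest Hilbert summand, which must therefore be zero.

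In case $(iii)$, the finite-dimensional spaces are covered by $(i)$. We show that the others have no quadratic point $u$. Such a point is an extreme point of the unit ball and has a unique norming functional. In $C(\Omega)$, and hence in $L_\infty(\mu)$, an extreme point has $|u|\equiv1$, so it has one norming functional for each point of $\Omega$.

Now let $p<\infty$. For a unit vector $x$, write $x=f_u(x)u+x'$, so that $\dist(x,\R u)\leq\norm{x'}\leq2$. By \eqref{eq:quad}, for $0<\varepsilon\leq\frac12$ the quantity $\norm{u+\varepsilon x}+\norm{u-\varepsilon x}-2$ lies between two fixed positive multiples of $\varepsilon^2\norm{x'}^2$. Take unit vectors $x_k$ with disjoint supports. Then $\dist(x_k,\R u)\to1$ and $\norm{u\pm\varepsilon x_k}^p\to1+\varepsilon^p$. So $(1+\varepsilon^p)^{1/p}-1$ is of exact order $\varepsilon^2$, which forces $p=2$.
\end{proof}

For $X=\ell_p^n$, the classical description of the isometries turns Corollary~\ref{cor:classical} into the main theorem of \cite{IL19}. The non-homogeneity of the $p$-cones \cite{IL17,IL19} extends to all norms, with a gap that does not depend on the dimension.

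\begin{corollary}
If every ray of $\inte\K(X)$ is within distance $1/9$ of the orbit of the main axis, then $X$ is a Hilbert space.
\end{corollary}
\begin{proof}
Assume that $\dim X\geq2$. Let $X_0\subseteq X$ be a closed subspace, and let $w$ be a unit vector with $\dist(w,X_0)=1$. Choose a functional $f$ of norm one that vanishes on $X_0$ and has $f(w)=1$. The map $(t,x)\mapsto(t,f(x))$ does not increase Hilbert's metric. So $(1,w\tanh\frac18)$ is at distance at least $\frac18$ from every interior ray in $\R\times X_0$. By hypothesis, there is then a center outside $\R\times X_0$ within distance $\frac18+\frac19$ of the main axis.

Apply this first with $X_0=0$, obtaining a center $(1,x)$, and then with $X_0=\R x$. Together with the main axis, we get three linearly independent centers at pairwise distances at most $2(\frac18+\frac19)<\delta_0$. So (B) holds. If $Z\neq0$, the choice $X_0=H$ and $w\in Z$ would give a center outside $\R\times H$. Hence $X=H$.
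\end{proof}

\begin{corollary}
Let $X$ be finite-dimensional and not exceptional. Then $\K(X)$ is self-dual under some inner product if and only if $X$ is Euclidean.
\end{corollary}
\begin{proof}
The Euclidean case is well known. Suppose that $\ip{\cdot}{\cdot}$ makes $\K(X)$ self-dual. For a center $c$, write $\alpha_c=\ip{\cdot}{c^\sharp}$. The adjoint of $J_c$ is the map $v\mapsto2\ip{v}{c}c^\sharp-v$. It preserves the cone, so $c^\sharp$ is a center.

We claim that $c^\sharp$ is proportional to $c$ for some center $c$. This is clear in case (A). In case (B), diagonalize $[\cdot,\cdot]$ with respect to $\ip{\cdot}{\cdot}$ on $\R\times H$, and let $c\in\inte\K(H)$ be an eigenvector for the positive eigenvalue. The claim then follows from \eqref{eq:alphaH} and $c^\sharp\in\R\times H$.

Normalize $\ip{c}{c}=1$. Then $X_c=c^\perp$, and self-duality says that the unit ball of $X_c$ equals its polar. Hence $X_c$, which is isometric to $X$, is Euclidean.
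\end{proof}

\subsection{The exceptional case}
If $\K(X)$ and $\K(Y)$ are isomorphic, then $X$ and $Y$ are isomorphic Banach spaces, since both are closed hyperplanes of one space. The next theorem shows that no finer invariant survives small perturbations of the norms. We write $d_{BM}$ for the multiplicative Banach--Mazur distance. The proof uses Klein's combination (``ping-pong'') argument.

\begin{theorem}\label{thm:flex}
Let $X_1,X_2,\ldots$ be a finite or infinite sequence of mutually isomorphic Banach spaces of dimension at least two, and let $\varepsilon_i>0$. There are Banach spaces $Y_i$ with $d_{BM}(X_i,Y_i)\leq1+\varepsilon_i$ such that all the cones $\K(Y_i)$ are isomorphic.
\end{theorem}
\begin{proof}
Let $Z$ be a closed subspace of codimension two in $X_1$, and let $E=\ell_2^2\oplus_2Z$, with unit ball $B_E$. Write $E=\R\oplus_2E_0$, with points $(\sigma,y)$, by splitting off the first coordinate of $\ell_2^2$. Let $u=(1,0)\in E$. The connected Lorentz group $G$ of $\R\times\ell_2^2$ acts on $\K(E)$, fixing $Z$ pointwise. Let $J(t,x)=(t,-x)$ on $\R\times E$.

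\medskip\noindent\fbox{I} \emph{We make each $X_i$ agree with $E$ near $\pm u$.} Choose $\eta=\eta_i>0$ with $(1+\eta)^3\leq1+\varepsilon_i$. Take a unit vector $u_i\in X_i$ with a norming functional $f$. All closed hyperplanes of a Banach space are isomorphic, so there is an isomorphism $S:\ker f\to E_0$, and we may scale it so that $\norm{S}\leq\eta/2$. Let $B_i\subseteq E$ be the image of the unit ball of $X_i$ under
\[
x\mapsto\big(f(x),S(x-f(x)u_i)\big).
\]
Then $u\in B_i\subseteq\{|\sigma|\leq1,\ \norm{y}\leq\eta\}\subseteq(1+\eta)B_E$. Hence the set $B_i'=\big((1+\eta)B_i\big)\cap B_E$ satisfies
\[
(1+\eta)^{-1}B_i\subseteq B_i'\subseteq(1+\eta)B_i.
\]
The points $\pm u$ are interior to $(1+\eta)B_i$, and the caps $B_E\cap\{\pm\sigma\geq\theta\}$ shrink to them as $\theta\to1$. So there is $\theta_i$ with $(1+\eta)^{-1}\leq\theta_i<1$ such that $B_i'$ and $B_E$ agree on $\{|\sigma|\geq\theta_i\}$.

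Let $\K_i$ be the cone generated by $\{1\}\times B_i'$. Define the following subsets of $\K(E)\setminus\{0\}$:
\[
S_i=\{|\sigma|\leq\theta_it\},\qquad U_i=\{\sigma\geq-\theta_it\}.
\]
The sets $\K_i$ and $S_i$ are $J$-invariant, and $\K(E)\setminus\K_i\subseteq S_i\subseteq U_i$. Moreover, $J$ maps every nonzero point of $\K(E)$ outside $U_i$ into $U_i$.

\medskip\noindent\fbox{II} \emph{We combine the cones.} The set $U_i$ is the preimage of a closed half-plane in the closed Klein disc of $\K(\ell_2^2)$. As $G$ is transitive on half-planes, there are $g_i\in G$ such that the sets $g_iU_i$ are pairwise disjoint. Let $J_i=g_iJg_i^{-1}$, let $\Gamma\subseteq\Aut(\K(E))$ be the group generated by the $J_i$, and put
\[
\K=\bigcap_{\gamma\in\Gamma}\bigcap_i\gamma g_i\K_i.
\]
This is a $\Gamma$-invariant closed convex cone. We claim that
\begin{equation}\label{eq:pingpong}
g_j(\K_j\cap S_j)\subseteq\gamma g_i\K_i\qquad\text{for all }i,j\text{ and }\gamma\in\Gamma.
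\end{equation}
The left side is $J_j$-invariant, and $g_i\K_i$ is $J_i$-invariant. So we may assume that $\gamma=J_{k_1}\cdots J_{k_r}$, where consecutive indices differ, $k_1\neq j$ and $k_r\neq i$. The empty word is allowed. If $r=0$ and $i=j$, there is nothing to prove. Otherwise, $\gamma g_iS_i$ lies in $g_kU_k$ for some $k\neq j$. For $r=0$ take $k=i$. For $r>0$ take $k=k_1$, and use that $J_l$ maps $g_mU_m$ into $g_lU_l$ whenever $m\neq l$. Thus $g_jS_j$ does not meet $\gamma g_iS_i$, and the latter set contains $\K(E)\setminus\gamma g_i\K_i$. This proves \eqref{eq:pingpong}.

It follows that $\K_j\cap S_j\subseteq g_j^{-1}\K\subseteq\K_j$. The cone $g_j^{-1}\K$ is $J$-invariant, so it equals $\K(Y_j)$ for a space $Y_j$ whose unit ball lies between $\theta_jB_j'$ and $B_j'$. Hence $d_{BM}(X_j,Y_j)\leq(1+\eta_j)^3\leq 1+\varepsilon_j$.
\end{proof}

\begin{corollary}
For each $n\geq2$, there is a cone $\K\subseteq\R^{n+1}$ such that the spaces $Y$ with $\K(Y)$ isomorphic to $\K$ are dense in the Banach--Mazur compactum of $n$-dimensional spaces. All of these spaces are exceptional.
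\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:flex} with $\varepsilon_i\to0$ to a sequence all of whose tails are dense. The resulting cone does not determine the norm, so (C) holds.
\end{proof}

In particular, one and the same cone has linear images that are norm cones arbitrarily close to the $p$-cone, for every $p\in[1,\infty]$. We finish by showing that conditions $(i)$ and $(ii)$ of Corollary~\ref{cor:crit}, and the constant $\delta_0$, are sharp.

\begin{proposition}\label{prop:sharp}
Let $n\geq2$.
\begin{enumerate}[$(i)$]
\item There are two non-isometric norms on $\R^n$ with isomorphic cones, whose unit spheres are $C^{1,1}$, and are real analytic with curvatures bounded away from zero outside one antipodal pair of points.
\item A compact group $G\subseteq O(n)$ preserves an exceptional norm if and only if some nonzero vector has a finite $G$-orbit. In particular, definability cannot be dropped from Corollary~\ref{cor:classical}\,$(i)$.
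\item There is an exceptional space whose cone has three linearly independent centers at pairwise distance exactly $\delta_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ For $0<|\varepsilon|<\frac12$, let $g_\varepsilon(s)=1+\varepsilon\cos s$ and $h(a,b)=\sqrt{ab}\,g_\varepsilon(\frac12\log\frac ab)$, with $h=0$ when $ab=0$. The function $h$ is homogeneous, and it is concave because
\[
\frac{\partial^2h}{\partial a^2}(a,1)=\tfrac14a^{-3/2}(g_\varepsilon''-g_\varepsilon)(\tfrac12\log a)<0.
\]
So $\{(a,b,w)\in\R_+^2\times\R^{n-1}\mid\norm{w}_2\leq h(a,b)\}$ is a convex cone. It is invariant under $(a,b,w)\mapsto(b,a,-w)$, hence equal to $\K(X_\varepsilon)$ for a normed space $X_\varepsilon=\R u\oplus\R^{n-1}$. Clearly, $D_\pi\K(X_\varepsilon)=\K(X_{-\varepsilon})$.

Away from $\pm u$, the unit sphere is analytic and has positive curvature. In the projective chart $a=1$ around $u$, it is the graph of a function $b=q(w)$ with $q(e^{2\pi}w)=e^{4\pi}q(w)$. On $\{w\neq0\}$, the Hessian of $q$ is continuous, positive definite and invariant under $w\mapsto e^{2\pi}w$. It is therefore bounded above and below, which gives the stated regularity. The ratio $q(w)/\norm{w}_2^2$ oscillates as $w\to0$, so $\pm u$ are exactly the points where the sphere is not twice differentiable.

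An isometry $X_\varepsilon\to X_{-\varepsilon}$ would thus, up to sign, fix $u$ and preserve the tangent hyperplane $\R^{n-1}$. The slice of the unit ball of $X_{\pm\varepsilon}$ at height $\sigma=\tanh s$ is a Euclidean ball of radius $g_{\pm\varepsilon}(s)/\cosh s$. So $g_\varepsilon/g_{-\varepsilon}$ would be constant, which it is not.

$(ii)$ An infinite orbit of a compact group has no isolated points, so necessity follows from Corollary~\ref{cor:crit}\,$(ii)$. Conversely, let $u$ be a unit vector with finite orbit $O$. We may assume that $-I\in G$. Choose $\varphi>0$ such that distinct points of $O$ form angles of at least $4\varphi$. Let $B$ be the Euclidean unit ball, and for a unit vector $y$ let
\[
U_y=\{x\in B\mid\ip{x}{y}>\cos(\varphi/3)\}.
\]
Remove from $B$ all caps $U_y$ such that $y$ is at angle $\varphi$ from a point of $O$. What remains is a $G$-invariant convex body $B_0$. The caps $U_v$, $v\in O$, are disjoint from each other and from the removed set.

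For $v\in O$, let $J_v$ be the point reflection of the Klein model $B$ about $v\cos(\varphi/4)$. It maps $B\setminus U_v$ into $U_v$. Let $B_1$ be the intersection of the images of $B_0$ under the group generated by the $J_v$. As in the proof of Theorem~\ref{thm:flex}, every nonempty reduced word in the $J_v$ maps $B\setminus B_0$ into $\bigcup_{v\in O}U_v$. So $B_1$ agrees with $B_0$ outside this union. It is the unit ball of a $G$-invariant norm whose cone has the center $(1,u\cos(\varphi/4))$. If (B) held, then $u$ would lie in $H$, and every plane through $u$ would be Euclidean by \eqref{eq:split}. But every such plane contains a segment of the boundary of $B_1$. Hence (C) holds.

$(iii)$ Let $\Lambda$ be the orientation-preserving $(2,3,7)$ triangle group, acting on $\K(\ell_2^2)$. Let $g$ be a smooth nonconstant $\Lambda$-invariant function on the hyperboloid $[v,v]=1$. As the quotient is compact, the homogeneous extension $\psi$ of $1+\varepsilon g$ is positive and concave for small $\varepsilon>0$. Let
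\[
\K=\{(v,y)\in\K(\ell_2^2)\times\R\mid|y|\leq\psi(v)\}.
\]
The fixed point of each half-turn in $\Lambda$ is a center of $\K$, so $\K$ is a norm cone. Let $c_1,c_2,c_3$ be the three such points nearest to a fixed point of order three. Their distance $r$ to that point satisfies $\cosh r=\cos\frac\pi7/\sin\frac\pi3$. By the law of cosines,
\[
\cosh d(c_i,c_j)=\tfrac32\cosh^2r-\tfrac12=\tfrac12+\cos\tfrac{2\pi}7\qquad(i\neq j).
\]
If (B) held, then Proposition~\ref{prop:acc} and Lemma~\ref{lem:two} would make $g$ invariant under all translations along the geodesics $c_1c_2$ and $c_1c_3$. These generate the connected Lorentz group, so $g$ would be constant. Hence (C) holds.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AG06} A.~Aizpuru and F.~J. Garc\'ia-Pacheco. $L^2$-summand vectors in Banach spaces. \emph{Proc. Amer. Math. Soc.} 134, 2006.
\bibitem{Be83} A.~F. Beardon. \emph{The Geometry of Discrete Groups}. Springer, 1983.
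\bibitem{B60} J.-P. Benz\'ecri. Sur les vari\'et\'es localement affines et localement projectives. \emph{Bull. Soc. Math. France} 88, 1960.
\bibitem{BP94} A.~Berman and R.~J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{CLT15} D.~Cooper, D.~D. Long and S.~Tillmann. On convex projective manifolds and cusps. \emph{Adv. Math.} 277, 2015.
\bibitem{CM13} M.~Crampon and L.~Marquis. Un lemme de Kazhdan--Margulis--Zassenhaus pour les g\'eom\'etries de Hilbert. \emph{Ann. Math. Blaise Pascal} 20, 2013.
\bibitem{vdD98} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{GT14} M.~S. Gowda and D.~Trott. On the irreducibility, Lyapunov rank, and automorphisms of special Bishop--Phelps cones. \emph{J. Math. Anal. Appl.} 419, 2014.
\bibitem{IL17} M.~Ito and B.~F. Louren\c{c}o. The $p$-cones in dimension $n\geq3$ are not homogeneous when $p\neq2$. \emph{Linear Algebra Appl.} 533, 2017.
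\bibitem{IL19} M.~Ito and B.~F. Louren\c{c}o. The automorphism group and the non-self-duality of $p$-cones. \emph{J. Math. Anal. Appl.} 471, 2019.
\bibitem{KV67} V.~G. Kac and \`E.~B. Vinberg. Quasi-homogeneous cones. \emph{Mat. Zametki} 1, 1967.
\bibitem{KU76} W.~Kaup and H.~Upmeier. Banach spaces with biholomorphically equivalent unit balls are isomorphic. \emph{Proc. Amer. Math. Soc.} 58, 1976.
\bibitem{KS60} P.~Kelly and E.~G. Straus. On the projective centres of convex curves. \emph{Canad. J. Math.} 12, 1960.
\bibitem{LS26} M.~Lassak and S.~J. Szarek. Banach--Mazur distance and related methods of comparing convex bodies. arXiv:2611.21947, 2026.
\bibitem{LN14} B.~Lemmens and R.~Nussbaum. Birkhoff's version of Hilbert's metric and its applications in analysis. In \emph{Handbook of Hilbert Geometry}. European Mathematical Society, 2014.
\bibitem{LLLP24} Y.~Lin, S.~B. Lindstrom, B.~F. Louren\c{c}o and T.~K. Pong. Generalized power cones: optimal error bounds and automorphisms. \emph{SIAM J. Optim.} 34, 2024.
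\bibitem{LS75} R.~Loewy and H.~Schneider. Positive operators on the $n$-dimensional ice cream cone. \emph{J. Math. Anal. Appl.} 49, 1975.
\bibitem{SM02} \'E.~Soci\'e-M\'ethou. Caract\'erisation des ellipso\"ides par leurs groupes d'automorphismes. \emph{Ann. Sci. \'Ecole Norm. Sup.} 35, 2002.
\bibitem{W96} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.
\end{thebibliography}

\end{document}
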